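\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\P{{\mathcal P}}
\def\Err{{\mathcal E}}
\def\eps{\varepsilon}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Step #1: #2}\par\nobreak\smallskip\noindent\ignorespaces}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Robust Selection of Approximate Equilibria in Discounted Mean-field Games without Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how stably an equilibrium of a discrete-time discounted mean-field game can be chosen when equilibria are not unique. For compact state and action spaces, we construct a randomized rule that returns a stationary $\eps$-equilibrium of every weakly continuous game, with no contraction, monotonicity or convexity assumption. Suppose the state space is $[0,1]^d$, the random seed is kept, and the transition probabilities (in Wasserstein distance) and the optimality gaps of the actions are changed by at most $\delta$. Then the expected Wasserstein displacement of the selected state-measure is at most $\min\{1,(\delta/\eps)^{1/d},\delta/\eps^d\}$, up to factors polylogarithmic in $1/\eps$. For small $\eps$ and every $\delta$, no rule does better up to such factors, even on games with a unique equilibrium and globally convergent value iteration. For deterministic rules, the worst-case displacement does not even tend to zero with $\delta$. We give two applications. First, the $\eps$-equilibria selected for quantized models converge almost surely along the whole sequence. Second, consider games on $[0,1]^d$ that are $L$-Lipschitz in the mean-field term, with $L>1$. Agents who hold different $\delta$-accurate models and share only a seed can reach equilibrium error $\delta^{1/(d+1)}$, and in the worst case no less, up to logarithmic factors.
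\end{abstract}

\section{Introduction}

This paper is about the robustness of stationary equilibria of discrete-time mean-field games (MFGs) with discounted cost. Such an equilibrium consists of a state-measure and a policy: the policy is optimal against the measure, and the measure is invariant under the policy. In practice it is computed from an estimated or quantized model. We therefore want a procedure that returns nearly the same answer for nearly the same models. We ask whether such a procedure exists when games may have many equilibria, and how stable the best one is.

Mean-field games originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. The discrete-time discounted theory on general spaces is developed in \cite{SBR}, and a value iteration algorithm for stationary equilibria is given in \cite{AKS} under a contraction condition. Without conditions of this kind, computing a stationary equilibrium is PPAD-complete \cite{YGH}.

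Our starting point is the work of Ayd{\i}n and Saldi \cite{AS}. They study the convergence of the equilibria of misspecified and quantized games to the nominal equilibrium. Their robustness results are asymptotic and assume that the nominal equilibrium is unique. Their quantization result also assumes contraction, strong convexity and Lipschitz continuity in total variation. Contraction also underlies the quantitative finite-horizon approximations in \cite{ABS}. In Markov decision processes and mean-field control, robustness and quantization are understood under weak assumptions \cite{KY,SYL,BBK}, but there the object being approximated is an optimal value, which is always unique. Another line of work builds the uncertainty into the agents' objective through ambiguity sets \cite{LZZZ,Wang}, and noise added to the dynamics can select an equilibrium in particular models \cite{DF}. These approaches change the game. We keep the game and choose among its approximate equilibria.

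It is classical that exact fixed points can disappear under small perturbations \cite{Fort}. Stability obtained from a shared random seed has been studied in learning \cite{ILPS} and in graph optimization, where Kumabe and Yoshida \cite{KuY} define Lipschitz continuity under shared randomness. Our notion of robustness is the analogue of theirs. For choosing a nearly best item among finitely many, the exponential mechanism \cite{MT} is the standard tool, and Epasto et al.\ \cite{EMMZ} determine the optimal stability in total variation. Our upper bound applies this idea at every scale of the space of state-measures. Their lower bound does not transfer to games, for two reasons. The equilibrium errors of the candidates cannot be prescribed freely, because fixed point theorems constrain them. Moreover, a rule may drift continuously at little cost in Wasserstein distance. Most of our work goes into the lower bounds.

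\subsection{Contributions}

Let $N(r)$ be the largest number of states at mutual distance at least $r$, which is essentially the size of a quantized model with mesh $r$. For an accuracy $\eps$ and a model error $\delta$, both defined in Section~\ref{sec:model}, put
\begin{equation}\label{eq:Phi}
\Phi(\delta,\eps)=\sup_{\eps/4\le r\le 1}\ r\,\min\Big\{1,\frac{\delta N(r)}{\eps}\Big\}.
\end{equation}
On $[0,1]^d$ with the maximum metric, $r^{-d}\le N(r)\le (2/r)^d$. So, up to constants depending on $d$,
\begin{equation}\label{eq:cube}
\Phi(\delta,\eps)\asymp\min\Big\{1,\Big(\frac{\delta}{\eps}\Big)^{1/d},\frac{\delta}{\eps^d}\Big\}.
\end{equation}
All results are for compact state spaces and compact finite-dimensional action spaces.

\begin{itemize}
\item[1.] In Theorem~\ref{thm:upper}, for each $\eps$ we construct one randomized rule that selects an $\eps$-equilibrium of every weakly continuous game. For every $\delta$, the state-measure moves in expectation by $O(\Phi(\delta,\eps)\log^3(1/\eps))$. This holds even if the perturbation is chosen after the seed is revealed.
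\item[2.] In Theorem~\ref{thm:lower}, we prove a lower bound on every compact state space. For small $\eps$ it matches the upper bound up to logarithmic factors whenever $N$ is doubling (Corollary~\ref{cor:match}). The hard games have uncontrolled dynamics, a unique equilibrium, globally convergent value iteration, and any prescribed Lipschitz constant $L>1$. Proposition~\ref{prop:det} shows that randomization is necessary.
\item[3.] In Theorem~\ref{thm:exact}, we remove the logarithms on $[0,1]^d$, $d\ge2$, when $\eps$ is small in terms of the ratio $\delta/\eps\le1$. The exact order is $(\delta/\eps)^{1/d}$. Here the lower bound uses games in which the agents choose their next state and only the cost is misspecified.
\item[4.] In Corollary~\ref{cor:quant}, we show that the $\eps$-equilibria selected for quantized versions of any weakly continuous game converge almost surely. In Theorem~\ref{thm:hetero}, we let the agents hold different $\delta$-accurate models of a game on $[0,1]^d$ that is $L$-Lipschitz in the mean-field term, $L>1$. The best worst-case equilibrium error is $\delta^{1/(d+1)}$ up to logarithmic factors. For deterministic protocols it stays bounded away from zero.
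\end{itemize}

These results concern stability and not running time. Our rules perform an exhaustive search.

\section{Mean-field Games}\label{sec:model}

The state space $(X,d_X)$ is a compact metric space of diameter $1$. The action space $A$ is a compact subset of $[0,1]^{d_A}$. Cubes used as state or action spaces carry the maximum metric, and so does the product $X\times A$. On probability measures we use the Wasserstein distance
\[
W_1(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu'):\ f\text{ is $1$-Lipschitz}\Big\},
\]
which metrizes weak convergence. The discount factor $\beta\in(0,1)$ is fixed. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$.

A model $G=(p,c)$ consists of a Borel transition probability $p:X\times A\times\P(X)\to\P(X)$ and a bounded Borel cost $c:X\times A\times\P(X)\to\R$. Its optimal $Q$-function against the mean-field term $\mu$ solves
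\begin{equation}\label{eq:bellman}
Q_\mu(x,a)=c(x,a,\mu)+\beta\int_X V_\mu(y)\,p(dy|x,a,\mu),\qquad V_\mu(x)=\min_{a\in A}Q_\mu(x,a).
\end{equation}
We call $G$ \emph{admissible} if \eqref{eq:bellman} has a bounded Borel solution for each $\mu$ and, for each $x$, both $p(\cdot|x,a,\mu)$ and $Q_\mu(x,a)$ are continuous in $(a,\mu)$. Let $\mathcal A$ be the class of admissible models. We call $G$ \emph{weakly continuous} if $p$ and $c$ are jointly continuous. By the Banach fixed point theorem, such a model has a jointly continuous $Q$-function and so is admissible. We allow discontinuity in $x$ in order to include quantized models. The \emph{optimality gap} of an action is
\[
g(x,a,\mu)=Q_\mu(x,a)-V_\mu(x)\ge0 .
\]

A \emph{plan} is a measure $\nu=\mu_\nu\otimes\pi\in\P(X\times A)$, where $\mu_\nu$ is its state-measure and $\pi$ is a stationary policy. Its error against $\mu$ is
\[
\Err_G(\nu|\mu)=\max\Big\{W_1\Big(\mu_\nu,\int p(\cdot|x,a,\mu)\,\nu(dx,da)\Big),\ \|g(\cdot,\cdot,\mu)\|_{L^\infty(\nu)}\Big\},
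\]
and we write $\Err_G(\nu)=\Err_G(\nu|\mu_\nu)$.

\begin{definition}
A plan $\nu$ is an \emph{$\eps$-equilibrium} of $G$ if $\Err_G(\nu)\le\eps$.
\end{definition}

For $\eps=0$ this is the usual stationary mean-field equilibrium. In general, $\mu_\nu$ is invariant up to $\eps$. After a modification on a $\mu_\nu$-null set, $\pi$ is $\eps/(1-\beta)$-optimal against $\mu_\nu$ from every initial state.

We measure misspecification by
\[
\Delta(G,G')=\sup_{x,a,\mu}\ \max\big\{W_1\big(p(\cdot|x,a,\mu),p'(\cdot|x,a,\mu)\big),\ |g(x,a,\mu)-g'(x,a,\mu)|\big\}.
\]
The triangle inequality and the convexity of $W_1$ give
\begin{equation}\label{eq:stab}
|\Err_G(\nu)-\Err_{G'}(\nu)|\le\Delta(G,G')\quad\text{for every plan }\nu .
\end{equation}
The following standard estimate bounds $\Delta$ in terms of the data.

\begin{lemma}\label{lem:dist}
Let $G$ be weakly continuous and $G'$ admissible. Suppose that $|c-c'|\le\eta$ and $W_1(p,p')\le\eta$ at all $(x,a,\mu)$. Let $w$ be a concave modulus of continuity common to the functions $V_\mu$ of $G$. Then
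\[
\Delta(G,G')\le\frac{2(\eta+\beta w(\eta))}{1-\beta}.
\]
If $c$ is $L_2$-Lipschitz in $x$, $p$ is $K_2$-Lipschitz in $x$, and $\beta K_2<1$, one can take $w(\eta)=L_2\eta/(1-\beta K_2)$.
\end{lemma}

\begin{proof}
Such a $w$ exists because $(x,\mu)\mapsto V_\mu(x)$ is continuous on a compact space. We have
\[
Q_\mu-Q'_\mu=(c-c')+\beta\int V_\mu\,d(p-p')+\beta\int(V_\mu-V'_\mu)\,dp' .
\]
An optimal coupling and Jensen's inequality bound the first integral by $w(\eta)$. The second is at most $\|Q_\mu-Q_\mu'\|_\infty$. Since $|g-g'|\le2\|Q_\mu-Q'_\mu\|_\infty$, the first claim follows. For the second, a step of value iteration sends a $\lambda$-Lipschitz function to an $(L_2+\beta K_2\lambda)$-Lipschitz function.
\end{proof}

\begin{definition}
An \emph{$\eps$-rule} on a class $\mathcal G\subset\mathcal A$ is a family of random plans $(\nu^G)_{G\in\mathcal G}$ on one probability space, such that each $\nu^G$ is almost surely an $\eps$-equilibrium of $G$. We write $\mu^G$ for the state-measure of $\nu^G$. The \emph{modulus of robustness} of $\mathcal G$ is
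\[
\omega_{\mathcal G}(\delta,\eps)=\inf_{\eps\text{-rules}}\ \sup\big\{\E\, W_1(\mu^G,\mu^{G'}):\ G,G'\in\mathcal G,\ \Delta(G,G')\le\delta\big\}.
\]
\end{definition}

The common probability space is the seed. A rule sees only the seed and the model handed to it, and does not know which model is the nominal one.

Some slack $\eps>0$ is unavoidable. Take two states $x_0,x_1$ at distance $1$ and transition probabilities $p_i(\cdot|x,a,\mu)=(1-\eta)\mu+\eta\delta_{x_i}$, with zero cost. The two models are within $\eta$ of each other, but their only equilibrium state-measures are $\delta_{x_0}$ and $\delta_{x_1}$.

\section{Robust Selection of Mean-field Equilibria}\label{sec:upper}

Fix $\eps\in(0,1/2]$ and let $K$ be the integer with $\eps/4<2^{-K}\le\eps/2$. Write $N_k=N(2^{-k})$. Let $Y\subset X$ consist of $N_K$ points at mutual distance at least $2^{-K}$. By maximality, every state is at distance less than $2^{-K}$ from $Y$. Let $Z$ be the compact set of measures in $\P(Y\times A)$ with at most $2N_K$ atoms. The first lemma shows that this one set serves all models, whatever their moduli of continuity.

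\begin{lemma}\label{lem:exist}
For every $G\in\mathcal A$, the function $\Err_G$ is lower semicontinuous on $Z$, and $\min_Z\Err_G\le\eps/2$.
\end{lemma}

\begin{proof}
Since $Y$ is finite, $p$ and $g$ are jointly continuous on $Y\times A\times\P(Y)$. Hence the first term of $\Err_G$ is continuous. The second term is at most $s$ exactly when $\int(g(\cdot,\cdot,\mu_\nu)-s)^+d\nu=0$, which is a closed condition.

Let $R(y|x)$, $y\in Y$, be the probability vector proportional to $(2^{-K}-d_X(x,y))^+$. It is continuous in $x$, and $W_1(\mu,\mu R)\le\eps/2$ for all $\mu$. Write $\nu p=\int p(\cdot|x,a,\mu_\nu)\,d\nu$. On $\P(Y\times A)$, the correspondence
\[
\nu\mapsto\Big\{\nu':\ \mu_{\nu'}=(\nu p)R,\ \int g(\cdot,\cdot,\mu_\nu)\,d\nu'=0\Big\}
\]
has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $\nu$.

Consider the map $(x,a)\mapsto(\delta_x,\,p(\cdot|x,a,\mu_\nu)R)$ on the compact set $\{g(\cdot,\cdot,\mu_\nu)=0\}\subset Y\times A$. It is continuous and takes values in an affine space of dimension $2N_K-2$. By Carath\'eodory's theorem, some measure $\tilde\nu\in Z$ on this set gives it the same integral as $\nu$. Then $\mu_{\tilde\nu}=\mu_\nu=(\tilde\nu p)R$, and so $\Err_G(\tilde\nu)\le\eps/2$.
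\end{proof}

The next lemma makes a stable choice among finitely many options. It is a truncated form of the exponential mechanism \cite{MT}, and the argument is familiar from random partitions of metric spaces \cite{Bartal,MPX}.

\begin{lemma}\label{lem:noise}
Let $s_1,\dots,s_j\in\R$ with $j\le M$. Let $U_1,\dots,U_j$ be independent, with distribution function $F(u)=((1+M)^{u/\eta}-1)/M$ on $[0,\eta]$. The probability that the two smallest of the numbers $s_i+U_i$ differ by at most $2\delta$ is at most $4\delta\log(1+M)/\eta$.
\end{lemma}

\begin{proof}
Let $\gamma=\log(1+M)/\eta$. On $[0,\eta]$ the density equals $\gamma(F+1/M)$. Thus $F(u)-F(u-2\delta)\le2\delta\gamma(F(u)+1/M)$ for all real $u$. The variable $\theta_i=\min_{l\ne i}(s_l+U_l)-s_i$ is independent of $U_i$, and $\E F(\theta_i)$ is the probability that $i$ is the minimizer. The event in question is $\bigcup_i\{\theta_i-2\delta\le U_i\le\theta_i\}$. Its probability is at most $2\delta\gamma\sum_i(\E F(\theta_i)+1/M)\le4\delta\gamma$.
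\end{proof}

Suprema over $G'$ below run over admissible models. We bound them by random variables, so their expectations may be read as outer expectations.

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/2]$ there is an $\eps$-rule on $\mathcal A$ such that, for all $G\in\mathcal A$ and all $\delta>0$,
\begin{align}
\E\sup_{\Delta(G,G')\le\delta}W_1(\mu^G,\mu^{G'})&\le Cd_A\log^3(1/\eps)\,\Phi(\delta,\eps),\label{eq:up1}\\
\E\sup_{\Delta(G,G')\le\delta}W_1(\nu^G,\nu^{G'})&\le Cd_A\log^3(1/\eps)\,\frac{\delta N(\eps/4)}{\eps}.\label{eq:up2}
\end{align}
In particular, for each $G$, the map $G'\mapsto\nu^{G'}$ is almost surely continuous at $G$.
\end{theorem}

\begin{proof}
\proofpart{1}{A tree of candidates.}
For each $k\ge1$ we cover $Z$ by $M_k$ closed sets. We use that the simplex in $\R^n$ has an $\ell_1$-net of radius $2^{-k}$ with at most $(1+2^{k+1})^n$ points.

Let $k\le K$. Move the mass of a state-measure to a maximal $2^{-k}$-separated set, and round the weights. This shows that $\P(X)$ is covered by $(1+2^{k+1})^{N_k}$ closed balls of radius $2^{1-k}$. We cover $Z$ by their preimages under $\nu\mapsto\mu_\nu$.

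Let $k>K$. A plan in $Z$ is described by a multiset of $2N_K$ points of $Y$, by $2N_K$ weights, and by $2N_K$ actions. There are at most $8^{N_K}$ multisets. Rounding the weights and the actions, we cover $Z$ by at most $8^{N_K}(1+2^{k+1})^{2N_K}2^{2kd_AN_K}$ closed balls of radius $2^{1-k}$.

In both cases
\begin{equation}\label{eq:entropy}
\log(1+M_k)\le Cd_A\,k\,N_{\min\{k,K\}} .
\end{equation}
Form a tree with root $Z$. The children of a node of depth $k-1$ are its nonempty intersections with the sets of the $k$-th cover. In a node of depth $k$, any two state-measures are within $2^{2-k}$ of each other. If $k>K$, so are any two plans.

\proofpart{2}{The rule.}
Set $\eps_k=\eps/(4K)$ for $k\le K$ and $\eps_{K+i}=\eps/(8i^2)$ for $i\ge1$. Then $\sum_k\eps_k\le\eps/2$. To each set of the $k$-th cover attach an independent variable $U$ as in Lemma~\ref{lem:noise}, with $M=M_k$ and $\eta=\eps_k$. These variables form the seed.

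The score of a node is the minimum of $\Err_G$ over it. Start at the root, and repeatedly move to the child for which the score plus $U$ is smallest. Break ties in a fixed order. The children of a node cover it, so the score grows by at most $\eps_k$ at step $k$. By Lemma~\ref{lem:exist}, all chosen nodes have score at most $\eps$. They are nested compact sets with diameters tending to zero, so they have a single common point $\nu^G$. Lower semicontinuity gives $\Err_G(\nu^G)\le\eps$.

\proofpart{3}{Stability.}
Let $B_k$ be the event that, in the run for $G$, the winner of step $k$ leads some other child by at most $2\delta$. The node reached before step $k$ is independent of the variables used in that step. Hence Lemma~\ref{lem:noise} gives
\[
\Pr(B_k)\le q_k:=4\delta\log(1+M_k)/\eps_k .
\]
By \eqref{eq:stab}, replacing $G$ by a model within $\delta$ changes each score by at most $\delta$. If none of $B_1,\dots,B_{k-1}$ occurs, all such models therefore reach the same node of depth $k-1$. Consequently
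\begin{align}
\sup_{\Delta(G,G')\le\delta}W_1(\mu^G,\mu^{G'})&\le\sum_{k\ge1}2^{3-k}\mathbf 1_{B_k},\label{eq:chain}\\
\sup_{\Delta(G,G')\le\delta}W_1(\nu^G,\nu^{G'})&\le\sum_{k\le K+1}\mathbf 1_{B_k}+\sum_{k>K+1}2^{3-k}\mathbf 1_{B_k}.\label{eq:chain2}
\end{align}
By \eqref{eq:entropy},
\[
q_k\le Cd_AK^2\frac{\delta N_k}{\eps}\quad(k\le K),\qquad q_{K+i}\le Cd_A(K+i)i^2\frac{\delta N_K}{\eps}\quad(i\ge1).
\]
Thus $2^{-k}\min\{1,q_k\}$ is at most $Cd_AK^2\Phi(\delta,\eps)$ for $k\le K$, and at most $Cd_A(K+i)i^22^{-i}\Phi(\delta,\eps)$ for $k=K+i$. Since $K\le C\log(1/\eps)$, taking expectations in \eqref{eq:chain} proves \eqref{eq:up1}. In the same way, \eqref{eq:chain2} proves \eqref{eq:up2}. The right side of \eqref{eq:chain2} decreases as $\delta\downarrow0$ and its mean tends to zero, so it tends to zero almost surely.
\end{proof}

\begin{remark}
If $G$ is weakly continuous, then $\Err_G$ is lower semicontinuous on the compact set $\P(X\times A)$. Any given neighborhood of the set of exact equilibria therefore contains all $(\eps+\delta)$-equilibria once $\eps+\delta$ is small. By \eqref{eq:stab}, it then contains the plans selected for all models within $\delta$ of $G$. When $G$ has a unique equilibrium, these plans converge to it as $\eps,\delta\to0$.
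\end{remark}

\section{Limits of Robustness for MFGs}\label{sec:lower}

The aim of this section is to show that the factor $N(r)$ in \eqref{eq:Phi} is necessary. We build fixed point problems indexed by the vertices of a hypercube, in which a chain of maps magnifies small differences. A rule cannot follow the parameter closely, because the chain turns one changed bit into a large displacement. It cannot ignore the parameter over large regions either, because sets of small diameter in the hypercube have a large boundary. In this section $|\cdot|$ is the $\ell_1$-norm, and Lipschitz constants of maps between coordinate cubes refer to it.

\subsection{Construction of Unstable Fixed Point Problems}

The chain will have logarithmic length. Each of its maps must therefore expand distances while increasing the dimension only by a factor close to one.

\begin{lemma}\label{lem:expand}
There is an absolute constant $\alpha\ge9$ with the following property. Let $q\ge2$ be a power of two, let $m\ge1$ be an integer, and let $m'=\lceil m(q+1)/(q-1)\rceil$. Then there is a $q^\alpha$-Lipschitz map $T:[0,1]^{qm}\to[0,1]^{qm'}$ such that
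\[
|T(x)-T(x')|\ge4|x-x'|\qquad\text{whenever }|x-x'|\le mq^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\T=\R/\mathbb Z$. For a real vector $z$, let $\|z\|$ be the sum of the distances of its coordinates to $\mathbb Z$. Products of intervals and circles carry the sum metric.

\proofpart{1}{A torus of small codimension.}
The map
\[
(u,\theta)\mapsto\big(\tfrac12,\tfrac12\big)+\tfrac{1+u}4(\cos2\pi\theta,\sin2\pi\theta)
\]
embeds $[0,1]\times\T$ in $[0,1]^2$, and changes distances by a factor between $1/C_0$ and $C_0$, for some absolute $C_0\ge2$. Pair each interval coordinate with its own circle coordinate and apply this map. For $j\ge i$, this embeds $[0,1]^i\times\T^j$ in $[0,1]^{2i}\times\T^{j-i}$ with the same constant. Start from $\{0\}\times\T^{q-1}$ and repeat $\log_2q$ times. This embeds $\T^{q-1}$ in $[0,1]^q$ with constant $\Gamma=C_0^{\log_2q}\ge q$. (Tori of codimension one with polynomial distortion also appear in \cite{Gromov}.) Since $(q+1)m\le(q-1)m'$, the product of $m'$ copies restricts to an embedding
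\[
\iota:\T^{(q+1)m}\to[0,1]^{qm'}
\]
with constant $\Gamma$.

\proofpart{2}{A sparse matrix.}
Let $D=16\lceil\Gamma\rceil\ge16q$. Let $B$ be an $m\times qm$ matrix in which each column is the sum of $D$ standard basis vectors, all drawn independently and uniformly. We claim that, with positive probability, any $k\le m/(256D)$ columns meet at least $3Dk/4$ rows.

For $k$ given columns to fail, at least $Dk/4$ of their $Dk$ draws must hit a row already drawn. This has probability at most $2^{Dk}(Dk/m)^{Dk/4}$. The union bound over sets of size $k$ gives
\[
\Big(\frac{eqm}{k}\Big)^k\Big(\frac{16Dk}{m}\Big)^{Dk/4}\le\big(256\,eqD\,2^{-D}\big)^k\le4^{-k},
\]
and the sum over $k$ is less than one. Fix a matrix with the claimed property.

Let $z$ have entries in $[-\frac12,\frac12]$, at most $m/(256D)$ of them nonzero. Then
\begin{equation}\label{eq:rip}
\|Bz\|\ge\tfrac D2|z| .
\end{equation}
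To see this, we run the argument of \cite{BGIKS} modulo one. Order the nonzero entries so that $|z_1|\ge|z_2|\ge\cdots$, and list the draws column by column. Let $o_i$ count the draws of column $i$ that hit an earlier drawn row. In each row, keep the first draw and apply the triangle inequality to the others. This gives $\|Bz\|\ge D|z|-2\sum_io_i|z_i|$. The claim gives $\sum_{i\le k}o_i\le Dk/4$ for each $k$ up to the size of the support. Summation by parts yields $\sum_io_i|z_i|\le D|z|/4$, which proves \eqref{eq:rip}.

\proofpart{3}{The map.}
Define $T(x)=\iota\big((Dx,\frac12Bx)\bmod1\big)$. With $z=(x-x')/2$, the distance between the two arguments of $\iota$ is $\|2Dz\|+\|Bz\|\le3D|z|$. So $T$ is $\frac32D\Gamma$-Lipschitz.

Suppose $|x-x'|\le m/(512D^2)$. Split $z=z^1+z^0$, where $z^1$ holds the entries of modulus greater than $1/(4D)$. There are at most $4D|z|\le m/(256D)$ of these. The entries of $2Dz^0$ lie in $[-\frac12,\frac12]$, so by \eqref{eq:rip},
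\[
\|2Dz\|+\|Bz\|\ge2D|z^0|+\tfrac D2|z^1|-D|z^0|\ge\tfrac D2|z|\ge4\Gamma|x-x'| .
\]
Hence $|T(x)-T(x')|\ge4|x-x'|$. Finally, $512D^2$ and $\frac32D\Gamma$ are bounded by a fixed power of $q$.
\end{proof}

\begin{proposition}\label{prop:hard}
There is an absolute constant $b_0$ with the following property. Let $n\ge1$ and $\lambda=(2+\log n)^{b_0}$. There are an integer $s\ge1$, a number $\tau\ge n/\lambda$, and maps $\Psi_v:[0,1]^n\to[0,1]^n$, $v\in[0,1]^s$, such that the following hold.
\begin{itemize}
\item[i)] $|\Psi_v(y)-\Psi_{v'}(y')|\le|v-v'|+\lambda|y-y'|$.
\item[ii)] Each coordinate of $\Psi_v(y)$ depends only on $v$ and on the preceding coordinates of $y$.
\item[iii)] Let a point $y(v)\in[0,1]^n$ be assigned to each $v\in\{0,1\}^s$. Call an edge $\{v,v'\}$ of the hypercube \emph{good} if
\[
|y(v)-\Psi_v(y(v))|\le\tau,\qquad|y(v')-\Psi_{v'}(y(v'))|\le\tau,\qquad|y(v)-y(v')|\le\tau .
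\]
Then at most half of the edges are good.
\end{itemize}
\end{proposition}

\begin{proof}
For $n$ below any fixed bound, take $s=1$, $\tau=1/4$, $\Psi_v\equiv(v,0,\dots,0)$ and $b_0$ large. The only edge is then never good. So we may assume that $n$ is large.

\proofpart{1}{The chain.}
Let $J=\lfloor\log_2(n/\log^2n)\rfloor$ and $s=2^J$. Let $q$ be the power of two in $[J,2J)$. Put $m_0=s/q$ and $m_{j+1}=\lceil m_j(q+1)/(q-1)\rceil$. For $j\le J$,
\[
m_0\le m_j\le(m_0+j)\Big(\frac{q+1}{q-1}\Big)^j\le18m_0 .
\]
Hence $\sum_{j\le J}qm_j\le18(J+1)s\le n$. Divide the coordinates into blocks $y_j\in[0,1]^{qm_j}$, $0\le j\le J$, followed by the unused coordinates. Let $T_j$ be the map of Lemma~\ref{lem:expand} for $m=m_j$. Define
\[
\Psi_v(y)=\big(v,\,T_0(y_0),\dots,T_{J-1}(y_{J-1}),\,0,\dots,0\big),\qquad\tau=\tfrac12m_0q^{-\alpha}.
\]
Properties i), ii) and $\tau\ge n/\lambda$ hold for a suitable $b_0$. Also $3\tau<s/4$.

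\proofpart{2}{Good paths do not travel far.}
We claim that if $v$ and $v'$ are joined by a path of at most $2^{J-j}$ good edges, then $|y_j(v)-y_j(v')|\le\tau$. We use downward induction on $j$ and, for fixed $j$, induction on the length of the path. The claim is clear for $j=J$ and for paths of length at most one.

Let $j<J$. Split the path into two parts of length at most $2^{J-j-1}$. The claim for $j+1$ gives $|y_{j+1}(v)-y_{j+1}(v')|\le2\tau$. Both $y(v)$ and $y(v')$ are fixed points up to $\tau$, so
\[
|T_j(y_j(v))-T_j(y_j(v'))|\le4\tau .
\]
Now remove the last edge of the path. The claim for the shorter path gives $|y_j(v)-y_j(v')|\le2\tau\le m_jq^{-\alpha}$. The expansion in Lemma~\ref{lem:expand} therefore applies, and it improves this bound to $\tau$. This proves the claim.

For $j=0$, the claim shows that the ends of any path of at most $s$ good edges satisfy $|v-v'|\le3\tau<s/4$.

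\proofpart{3}{Counting.}
Suppose that more than half of the edges are good, that is, more than $2^ss/4$ of them. In the graph of good edges, delete vertices of degree at most $s/4$ one at a time. This cannot remove all edges, so we are left with a nonempty graph of minimum degree greater than $s/4$. In it we can walk $s/4$ steps, each in a new coordinate direction. The ends of this path are at distance $s/4$, contradicting Step 2.
\end{proof}

\subsection{Realization of the Fixed Point Problems as Mean-field Games}

We next place a cube inside $\P(X)$ as a Lipschitz retract. This adapts the construction of complemented copies of $\ell_1^n$ in \cite{DKO}.

\begin{lemma}\label{lem:embed}
Let $r\in(0,1]$, $2\le N\le N(r)$ and $n=\lceil N/2\rceil$. There are affine maps $\sigma:[0,1]^n\to\P(X)$ and $\zeta:\P(X)\to[0,\infty)^n$ with $\zeta\circ\sigma=\mathrm{id}$ and
\[
W_1(\sigma(y),\sigma(y'))\le\frac rn|y-y'|,\qquad|\zeta(\mu)-\zeta(\mu')|\le\frac{2n}rW_1(\mu,\mu').
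\]
\end{lemma}

\begin{proof}
Take $N$ points at mutual distance at least $r$, and properly two-color a minimum spanning tree on them. In such a tree, every point is adjacent to one of its nearest neighbors. Choose $x_1,\dots,x_n$ of the same color, and let $x_i'$ be a nearest neighbor of $x_i$ of the other color. Put $r_i=d_X(x_i,x_i')\ge r$ and $\varphi_i(x)=(r_i/2-d_X(x,x_i))^+$. Define
\[
\sigma(y)=\frac1n\sum_{i=1}^n\Big[\frac{ry_i}{r_i}\delta_{x_i}+\Big(1-\frac{ry_i}{r_i}\Big)\delta_{x_i'}\Big],\qquad\zeta_i(\mu)=\frac{2n}r\int\varphi_i\,d\mu .
\]
The function $\varphi_i$ vanishes at all the $N$ points except $x_i$, so $\zeta\circ\sigma=\mathrm{id}$. Moving mass between $x_i$ and $x_i'$ gives the first bound.

For $i\ne j$ we have $(r_i+r_j)/2\le d_X(x_i,x_j)$. Hence the sets $\{\varphi_i>0\}$ are disjoint, and $\varphi_i(x)+\varphi_j(x')\le d_X(x,x')$ whenever both terms are positive. Every sum $\sum_i\pm\varphi_i$ is therefore $1$-Lipschitz, which gives the second bound.
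\end{proof}

Fix $a_0\in A$. For $L>0$, let $\mathcal F_L$ be the class of models of the form
\[
c(x,a,\mu)=\|a-a_0\|_2^2,\qquad p(\cdot|x,a,\mu)=F(\mu),
\]
where $F:\P(X)\to\P(X)$ is $L$-Lipschitz. All these models have the same optimality gaps. Their equilibria correspond to the fixed points of $F$, and the value iteration of \cite{AKS,AS} updates the state-measure by $\mu\mapsto F(\mu)$. When $A$ is convex, they satisfy the Lipschitz and strong convexity conditions of \cite[Assumption 1]{AS}. Let $\mathcal U_L\subset\mathcal F_L$ consist of the models for which $F$ has a unique fixed point and its iterates converge to that point from every initial measure.

\begin{theorem}\label{thm:lower}
There is an absolute constant $b$ with the following property. Let $L\in(1,2]$, $r\in(0,1]$, $2\le N\le N(r)$ and $\Lambda=(2+\log N)^b$. If $0<\eps\le(L-1)r/\Lambda$, then for every $\delta>0$,
\[
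\omega_{\mathcal U_L}(\delta,\eps)\ge\frac r\Lambda\min\Big\{1,\frac{\delta N}\eps\Big\}.
\]
\end{theorem}

\begin{proof}
\proofpart{1}{The games.}
Take $n,\sigma,\zeta$ from Lemma~\ref{lem:embed}, and $\lambda,s,\tau,\Psi_v$ from Proposition~\ref{prop:hard}. Choose $b=2b_0+5$, so that $\Lambda\ge32\lambda^2$. Let $\ell(\mu)$ be the coordinatewise minimum of $\zeta(\mu)$ and $1$. Then $\ell$ is $(2n/r)$-Lipschitz and $\ell\circ\sigma=\mathrm{id}$. Put
\[
\kappa=\frac{2n\eps}{r\tau}\le\frac{2\lambda\eps}r\le\frac{L-1}{2\lambda}\le\frac12 .
\]
For $v\in[0,1]^s$, let $G_v$ be the model with
\begin{equation}\label{eq:Fv}
F_v(\mu)=(1-\kappa)\mu+\kappa\,\sigma\big(\Psi_v(\ell(\mu))\big).
\end{equation}
Its Lipschitz constant is at most $1+2\kappa\lambda\le L$.

Along an orbit $\mu_{k+1}=F_v(\mu_k)$ we have $\zeta(\mu_{k+1})=(1-\kappa)\zeta(\mu_k)+\kappa\Psi_v(\ell(\mu_k))$. By Proposition~\ref{prop:hard}-ii), $\Psi_v$ has a unique fixed point $y^*$, and induction on the coordinate shows that $\zeta(\mu_k)\to y^*$. Then \eqref{eq:Fv} gives $\mu_k\to\sigma(y^*)$. Hence $G_v\in\mathcal U_L$.

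We record two estimates. First,
\begin{equation}\label{eq:edge}
\Delta(G_v,G_{v'})\le\frac{\kappa r}n|v-v'|\le\frac{2\lambda\eps}n|v-v'| .
\end{equation}
Second, $W_1(\mu,F_v(\mu))=\kappa W_1(\mu,\sigma(\Psi_v(\ell(\mu))))$. Applying $\ell$, we obtain
\begin{equation}\label{eq:decode}
W_1(\mu,F_v(\mu))\le\eps\quad\Longrightarrow\quad|\ell(\mu)-\Psi_v(\ell(\mu))|\le\frac{2n\eps}{r\kappa}=\tau .
\end{equation}

\proofpart{2}{An unstable pair.}
Given an $\eps$-rule on $\mathcal U_L$, set $y(v)=\ell(\mu^{G_v})$. By \eqref{eq:decode} and Proposition~\ref{prop:hard}-iii), almost surely $|y(v)-y(v')|>\tau$ on at least half of the edges. So some fixed edge has this property with probability at least $1/2$. For that edge,
\[
\E\,W_1(\mu^{G_v},\mu^{G_{v'}})\ge\frac{r\tau}{4n}\ge\frac r{4\lambda}.
\]
Divide the segment $[v,v']$ into $h=\lceil2\lambda\eps/(n\delta)\rceil$ equal parts. By \eqref{eq:edge}, consecutive models are within $\delta$. By the triangle inequality, some consecutive pair has expected displacement at least
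\[
\frac r{4\lambda h}\ge\frac r{8\lambda}\min\Big\{1,\frac{n\delta}{2\lambda\eps}\Big\}\ge\frac r{32\lambda^2}\min\Big\{1,\frac{N\delta}\eps\Big\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:match}
Suppose that $N(r/2)\le C_XN(r)$ for all $r\in(0,1]$, as is the case for $X=[0,1]^d$. Let $L>1$. There are $\eps_0,b_1>0$, depending only on $X$, $d_A$ and $L$, such that for all $\eps\in(0,\eps_0]$ and all $\delta>0$,
\[
\frac{\Phi(\delta,\eps)}{\log^{b_1}(1/\eps)}\le\omega_{\mathcal U_L}(\delta,\eps)\le\omega_{\mathcal A}(\delta,\eps)\le\Phi(\delta,\eps)\log^{b_1}(1/\eps).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound we may assume $L\le2$. By the doubling condition, $\Lambda_0=(2+\log N(\eps/4))^b$ is at most a power of $\log(1/\eps)$. Put $r_0=\eps\Lambda_0/(L-1)$, which is at most $1$ for small $\eps$. Theorem~\ref{thm:lower} applies to every $r\in[r_0,1]$ with $N=N(r)$. For $r\in[\eps/4,r_0]$,
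\[
N(r)\le C_X^{\lceil\log_2(4r_0/\eps)\rceil}N(r_0),
\]
and the factor on the right is again at most a power of $\log(1/\eps)$. So these values of $r$ increase the supremum in \eqref{eq:Phi} by at most such a power.
\end{proof}

Thus, in the worst case, the games with a unique and globally attracting equilibrium are as unstable as all admissible games, up to logarithmic factors.

\begin{remark}
The threshold $L=1$ is exact. On $\mathcal F_1$, fix $\mu_0$ and select the fixed point of the contraction $\mu\mapsto(1-\eps)F(\mu)+\eps\mu_0$, together with the action $a_0$. This classical regularization \cite{Browder} is a deterministic $\eps$-rule, and $W_1(\mu^G,\mu^{G'})\le\Delta(G,G')/\eps$ on every state space. The dependence on $N(r)$ appears as soon as $L>1$.
\end{remark}

Without uniqueness, the random seed cannot be removed.

\begin{proposition}\label{prop:det}
Let $L\in(1,2]$ and $0<\eps\le(L-1)/80$. For every deterministic $\eps$-rule on $\mathcal F_L$ and every $\delta>0$, there are $G,G'\in\mathcal F_L$ with $\Delta(G,G')\le\delta$ and $W_1(\mu^G,\mu^{G'})>1/20$.
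\end{proposition}

\begin{proof}
Use \eqref{eq:Fv} with $r=n=1$ and $\kappa=20\eps$. For $v\in[-2,1]$, let $\Psi_v(y)$ be the projection of $2y+v$ onto $[0,1]$. Then $F_v$ is $(1+80\eps)$-Lipschitz. As in \eqref{eq:decode}, $y(v)=\ell(\mu^{G_v})$ satisfies $|y(v)-\Psi_v(y(v))|\le0.1$. Hence $y(-2)\le0.1$ and $y(1)\ge0.9$. Moreover, $|y(v)+v|\le0.1$ whenever $y(v)\in[0.2,0.8]$.

Let $v$ increase from $-2$ to $1$ in steps of at most $\delta$, so that consecutive models are within $\delta$. Suppose that no step changes $y$ by more than $0.1$. Then $y$ visits $[0.2,0.3]$, where $v\ge-0.4$, and later visits $[0.7,0.8]$, where $v\le-0.6$. This is impossible. So some step changes $y$ by more than $0.1$, and $\ell$ is $2$-Lipschitz.
\end{proof}

\section{Exact Order of Robustness in Euclidean State Spaces}\label{sec:exact}

The games of the previous section interact through their transition probabilities, and the bounds lose logarithmic factors. In this section we remove both features when $\eps$ is small in terms of $\delta/\eps$. For $A=X$, let $\mathcal L$ be the class of \emph{location games}. These have $p(\cdot|x,a,\mu)=\delta_a$ and a cost $c(a,\mu)$ that does not depend on $x$ and is $1$-Lipschitz in each argument. For such a game, $g=c-\min_ac$.

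\begin{theorem}\label{thm:exact}
Let $X=[0,1]^d$ with $d\ge2$, and let $t\in(0,1]$.
\begin{itemize}
\item[i)] For every $\eps\in(0,1/2]$ there is an $\eps$-rule on $\mathcal A$, depending on $t$, such that for all $G\in\mathcal A$,
\[
\E\sup_{\Delta(G,G')\le t\eps}W_1(\mu^G,\mu^{G'})\le C_d\,t^{1/d}.
\]
\item[ii)] If $A=X$, there is $\eps_0(t,d)>0$ such that $\omega_{\mathcal L}(t\eps,\eps)\ge c_d\,t^{1/d}$ for all $\eps\in(0,\eps_0(t,d)]$.
\end{itemize}
\end{theorem}

\begin{proof}
\proofpart{1}{The upper bound.}
We use a classical entropy bound \cite{KT}. Divide $X$ into $n=2^{kd}$ cubes of side $2^{-k}$, ordered so that consecutive cubes are adjacent. Move the mass of $\mu$ to their centers, and round the cumulative masses down to multiples of $1/n$. Each operation costs at most $2^{-k}$ in $W_1$, and there are at most $4^n$ possible results. So $\P(X)$ is covered by $M_k=4^{2^{kd}}$ balls of radius $2^{1-k}$.

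Let $k_*\ge0$ be the smallest integer with $2^{-k_*}\le t^{1/d}$. Run the rule of Theorem~\ref{thm:upper} on $Z$ for $k_*$ steps, using the preimages of these balls and $\eps_k=\frac\eps8\,2^{-(k_*-k)/2}$. Then output a minimizer of $\Err_G$ in the last node. Since $\sum_{k\le k_*}\eps_k\le\eps/2$, this is an $\eps$-rule. As in \eqref{eq:chain}, the expectation in i) is at most
\[
2^{2-k_*}+Ct\sum_{k\le k_*}2^{k(d-1)}2^{(k_*-k)/2}\le2^{2-k_*}+Ct\,2^{k_*(d-1)}\le C_d\,t^{1/d},
\]
where we used $d-1\ge1$. This proves i).

\proofpart{2}{A graph of large girth.}
For the rest of the proof, let $K=\lceil20/t\rceil$. There are finite connected $4$-regular graphs of arbitrarily large girth \cite{ES}. Let $H$ be one with girth greater than $20K$ and vertex set $\mathcal V$. Regard $H$ as a metric space $(H,d_H)$ whose edges are unit segments. For $v\in\mathcal V$ define
\[
f(v)=\big((1-d_H(v,w)/K)^+\big)_{w\in\mathcal V},\qquad O_v=\{y\in[0,1]^{\mathcal V}:\|y-f(v)\|_\infty\le0.1\}.
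\]
For $y\in O=\bigcup_vO_v$, let $\psi(y)$ be the point $u\in H$ that minimizes
\[
\sum_{w\in\mathcal V}(y_w-\tfrac12)^+\,d_H(u,w)^2 .
\]
If $y\in O_v$, the weight of $v$ is positive, and the weight of $w$ is zero when $d_H(v,w)>K$. Comparison with $u=v$ shows that every minimizer is within $2K$ of $v$. This ball is an isometrically embedded tree, on which the sum is strictly convex along geodesics. So the minimizer is unique, and by compactness $\psi$ is continuous on $O$.

We now encode the points of $H$ locally with $O(K)$ coordinates. Cut each edge into four equal segments. Color their endpoints greedily, so that distinct endpoints within distance $4K+2$ get different colors. This needs at most $e^{CK}$ colors. Give each color an independent uniform word in $\{0,1\}^n$, where $n$ is a large absolute multiple of $K$. By the Chernoff and union bounds, the words can be chosen so that every ordered quadruple of distinct colors shows the pattern $(0,0,1,1)$ in at least $n/32$ coordinates. Interpolate the words linearly along the segments to get a continuous map $\xi:H\to[0,1]^n$. If $\frac12<d_H(u,u')\le4K+1$, segments containing $u$ and $u'$ have four endpoints of distinct colors. Thus
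\begin{equation}\label{eq:code}
\tfrac12<d_H(u,u')\le4K+1\ \Longrightarrow\ |\xi_i(u)-\xi_i(u')|=1\text{ for at least $n/32$ indices $i$}.
\end{equation}
By Tietze's theorem and uniform approximation, there is a Lipschitz map $T:[0,1]^{\mathcal V}\to[0,1]^n$ with $\|T-\xi\circ\psi\|_\infty\le0.1$ on $O$. On $[0,1]^{\mathcal V}\times[0,1]^n$ define
\[
\Psi_v(y,z)=(f(v),T(y)).
\]
For adjacent $v,v'$ we have $\|\Psi_v-\Psi_{v'}\|_\infty\le1/K$.

\proofpart{3}{Approximate fixed points jump on most edges.}
Suppose that, for each $v$, the point $(y(v),z(v))$ is within $0.1$ of its image under $\Psi_v$ in the maximum norm. Then $y(v)\in O_v$. So $u(v)=\psi(y(v))$ satisfies $d_H(u(v),v)\le2K$ and $\|z(v)-\xi(u(v))\|_\infty\le0.2$.

Call an edge $\{v,v'\}$ \emph{short} if $d_H(u(v),u(v'))\le\frac12$. A cycle of short edges would contain a path of $8K+1$ short edges. By the girth bound this path is a geodesic, so
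\[
8K+1\le2K+\tfrac12(8K+1)+2K,
\]
which is false. Hence the short edges form a forest, and fewer than half of the $2|\mathcal V|$ edges are short. On every other edge, \eqref{eq:code} gives
\begin{equation}\label{eq:jump}
\sum_{i=1}^n|z_i(v)-z_i(v')|\ge0.6\cdot\frac n{32}\ge\frac n{60}.
\end{equation}

\proofpart{4}{The location games.}
Index the coordinates of $(y,z)$ by $I=\mathcal V\sqcup\{1,\dots,n\}$. Choose disjoint closed balls $B(x_i,4\rho_i)\subset X$, $i\in I$, with $\rho_i=\rho=c_dn^{-1/d}$ for $i\in\{1,\dots,n\}$. The radii for $i\in\mathcal V$ may be as small as needed. Put $m_i=1/(4n)$ for $i\in\{1,\dots,n\}$ and $m_i=1/(4|\mathcal V|)$ for $i\in\mathcal V$, so that $\sum_im_i=\frac12$.

For $l=1,2,3$, let $\chi_{i,l}(x)$ be the projection of $l+1-d_X(x,x_i)/\rho_i$ onto $[0,1]$. It equals $1$ on $B(x_i,l\rho_i)$ and vanishes outside $B(x_i,(l+1)\rho_i)$. Define
\[
\ell_i(\mu)=\min\Big\{1,\frac1{m_i}\int\chi_{i,2}\,d\mu\Big\},\qquad h(\mu)=\ell(\mu)-\Psi_v(\ell(\mu)),
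\]
and let $G_v$ have the cost
\[
c_v(a,\mu)=10\eps\sum_{i\in I}\big[\chi_{i,3}(a)\,h_i(\mu)^+-\chi_{i,1}(a)\,h_i(\mu)^-\big].
\]
Apart from the factor $10\eps$, nothing in this construction depends on $\eps$. So for small $\eps$ we have $G_v\in\mathcal L$ and $\eps/\rho_i<m_i/10$ for all $i$. For adjacent $v,v'$, the costs differ by at most $10\eps/K$, so $\Delta(G_v,G_{v'})\le t\eps$.

Let $\nu$ be an $\eps$-equilibrium of $G_v$, with state-measure $\mu$ and action marginal $\hat\mu$. Then $W_1(\mu,\hat\mu)\le\eps$, and so $|\int\chi_{i,2}\,d(\mu-\hat\mu)|<m_i/10$. Also $c_v(a,\mu)\le\min c_v(\cdot,\mu)+\eps$ for $\hat\mu$-almost every $a$. We claim that $\|h(\mu)\|_\infty\le0.1$.

Suppose $h_i(\mu)<-0.1$ for some $i$. Then $\min c_v(\cdot,\mu)<-\eps$, so $\hat\mu$-almost every action has negative cost. Such an action lies in $B(x_j,2\rho_j)$ for some $j$ with $h_j(\mu)<0$. For these $j$ we have $\ell_j(\mu)<1$, and hence $\int\chi_{j,2}\,d\hat\mu<1.1\,m_j$. The total mass of $\hat\mu$ is then at most $0.55$, a contradiction.

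Suppose $h_i(\mu)>0.1$ for some $i$. Then $\ell_i(\mu)>0.1$, so $\int\chi_{i,2}\,d\hat\mu>0$. Thus $\hat\mu$ gives positive mass to $B(x_i,3\rho_i)$, where the cost exceeds $\eps$. But the cost is zero outside the balls, so these actions are not $\eps$-optimal. This proves the claim.

For any $\eps$-rule on $\mathcal L$, Step 3 therefore applies almost surely to the points $\ell(\mu^{G_v})$. So some fixed edge satisfies \eqref{eq:jump} with probability at least $\frac12$. Each sum $\sum_{i=1}^n\pm\chi_{i,2}$ is $(1/\rho)$-Lipschitz, and hence
\[
\sum_{i=1}^n|\ell_i(\mu)-\ell_i(\mu')|\le\frac{4n}\rho W_1(\mu,\mu').
\]
For that edge, $\E\,W_1(\mu^{G_v},\mu^{G_{v'}})\ge\rho/480$. Since $n\le C/t$, this proves ii).
\end{proof}

\section{Applications: Quantized and Heterogeneous Models}

\subsection{Quantization without Uniqueness}

Let $G=(p,c)$ be weakly continuous. For each $n$, take a finite set $X_n=\{x_{n,i}\}$ and a Borel partition $\{S_{n,i}\}$ of $X$, with every point of $S_{n,i}$ at distance less than $1/n$ from $x_{n,i}$. Let $\gamma_{n,i}$ be a probability measure on $S_{n,i}$. Let $R_n(\cdot|y)\in\P(X_n)$ be continuous in $y$ and supported within distance $1/n$ of $y$, as in the proof of Lemma~\ref{lem:exist}. For $x\in S_{n,i}$ define
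\begin{align*}
c_n(x,a,\mu)&=\int c(z,a,\mu)\,\gamma_{n,i}(dz),\\
p_n(\cdot|x,a,\mu)&=\iint R_n(\cdot|y)\,p(dy|z,a,\mu)\,\gamma_{n,i}(dz).
\end{align*}
For $G_n=(p_n,c_n)$, equation \eqref{eq:bellman} is that of a finite-state problem with data continuous in $(a,\mu)$. So $G_n$ is admissible. If $p$ is continuous in total variation, the same holds for the deterministic quantizer $R_n(\cdot|y)=\delta_{x_{n,i}}$, $y\in S_{n,i}$. In that case $G_n$ is the extended quantized game of \cite{AS}.

\begin{corollary}\label{cor:quant}
Let $G$ be weakly continuous and let $G_n$ be as above. Fix $\eps\in(0,1/2]$, and use the rule of Theorem~\ref{thm:upper} with one seed for all $n$.
\begin{itemize}
\item[i)] Almost surely, $\nu^{G_n}$ converges weakly to the $\eps$-equilibrium $\nu^G$ of $G$.
\item[ii)] Suppose also that $X=[0,1]^d$, that $c$ is $L_2$-Lipschitz in $x$, that $p$ is $K_2$-Lipschitz in $x$, and that $\beta K_2<1$. Then, with $C'$ depending only on $d,d_A,\beta,L_2,K_2$,
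\[
\E\sup_{k\ge n}W_1(\mu^{G_k},\mu^G)\le C'\log^3(1/\eps)\min\Big\{\frac1{(n\eps)^{1/d}},\frac1{n\eps^d}\Big\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
By uniform continuity, $c_n\to c$ and $W_1(p_n,p)\to0$ uniformly. Lemma~\ref{lem:dist} gives $\Delta(G,G_n)\to0$, so i) follows from the last statement of Theorem~\ref{thm:upper}. In case ii), $|c_n-c|\le2L_2/n$ and $W_1(p_n,p)\le(1+2K_2)/n$. Thus $\Delta(G,G_n)=O(1/n)$, and we apply \eqref{eq:up1} and \eqref{eq:cube}.
\end{proof}

\subsection{Agents with Different Models}

Now suppose that each agent estimates the model separately and forms a plan without communicating. If different agents choose different equilibria, their plans need not be consistent with the resulting population.

A \emph{protocol} is any family of random plans $(\nu^G)_{G\in\mathcal A}$ on one probability space. A \emph{$\delta$-population} consists of a true model $G$ and finitely many groups of agents. Group $i$ has share $\theta_i>0$ and holds an admissible model $G_i$ with $\Delta(G,G_i)\le\delta$. It adopts the plan $\nu^{G_i}$, so the aggregate state-measure is $\bar\mu=\sum_i\theta_i\mu^{G_i}$. The error of the population is
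\[
\E\max_i\Err_G(\nu^{G_i}|\bar\mu).
\]
It is small when every group's plan is nearly optimal and nearly stationary in the true model against $\bar\mu$.

Let $\mathcal A_L$ be the class of admissible models for which $p(\cdot|x,a,\mu)$ and $g(x,a,\mu)$ are $L$-Lipschitz in $\mu$ for all $(x,a)$. Let $\Err^*_L(\delta)$ be the infimum, over protocols, of the worst error over $\delta$-populations with true model in $\mathcal A_L$.

\begin{theorem}\label{thm:hetero}
Let $X=[0,1]^d$ and $L>1$. There are $c',C'>0$, depending only on $d$, $d_A$ and $L$, such that for all sufficiently small $\delta$,
\[
\frac{c'\,\delta^{1/(d+1)}}{\log^b(1/\delta)}\le\Err_L^*(\delta)\le C'\,\delta^{1/(d+1)}\log^3(1/\delta),
\]
where $b$ is the constant of Theorem~\ref{thm:lower}. For $d\ge2$ the upper bound holds without the logarithm. Every deterministic protocol has worst error at least $\min\{L-1,1\}/80$, for every $\delta>0$.
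\end{theorem}

\begin{proof}
\proofpart{1}{The upper bound.}
Use an $\eps$-rule with $\eps=\delta^{1/(d+1)}$, so that $(\delta/\eps)^{1/d}=\eps$. Let $S=\max_iW_1(\mu^G,\mu^{G_i})$. Then $W_1(\mu^{G_i},\bar\mu)\le2S$, and by \eqref{eq:stab},
\[
\Err_G(\nu^{G_i}|\bar\mu)\le\Err_G(\nu^{G_i})+2LS\le\eps+\delta+2LS .
\]
We bound $\E S$ by Theorem~\ref{thm:upper} and \eqref{eq:cube}, or by Theorem~\ref{thm:exact}-i) when $d\ge2$.

\proofpart{2}{The lower bound.}
We may assume $L\le2$. Take the games $G_v$ from the proof of Theorem~\ref{thm:lower}, with $r=\delta^{1/(d+1)}$, $N=N(r)$ and $\eps=(L-1)r/\Lambda$. They belong to $\mathcal A_L$. Since $n\ge r^{-d}/2$, \eqref{eq:edge} shows that adjacent vertices give models within $4\lambda r^{d+1}/\Lambda\le\delta$.

Suppose a protocol has worst error less than $\eps/6$, and put $y(v)=\ell(\mu^{G_v})$. For an edge $\{v,v'\}$ consider three populations. In the first, $G_v$ is true and is held by everyone. In the second, the same holds for $G_{v'}$. In the third, $G_v$ is true, and each of the two models is held by half of the agents. By Markov's inequality, with probability greater than $\frac12$ the realized errors of all three are at most $\eps$.

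On this event, the first two populations and \eqref{eq:decode} show that $y(v)$ and $y(v')$ are fixed points of $\Psi_v$ and $\Psi_{v'}$ up to $\tau$. In the third population, both $\mu^{G_v}$ and $\mu^{G_{v'}}$ are within $\eps$ of $F_v(\bar\mu)$. Hence
\[
|y(v)-y(v')|\le\frac{4n\eps}r=2\kappa\tau\le\tau .
\]
So every edge is good with probability greater than $\frac12$, which contradicts Proposition~\ref{prop:hard}-iii). Therefore $\Err_L^*(\delta)\ge\eps/6$.

\proofpart{3}{Deterministic protocols.}
Again assume $L\le2$, and suppose the worst error is at most $\eps=(L-1)/80$. Populations with one group show that the protocol is a deterministic $\eps$-rule on $\mathcal F_L$. Populations with two groups show that $W_1(\mu^G,\mu^{G'})\le2\eps<1/20$ for all $G,G'\in\mathcal F_L$ within $\delta$ of each other. This contradicts Proposition~\ref{prop:det}.
\end{proof}

\section{Conclusion}

On compact spaces, approximate stationary equilibria of weakly continuous discounted mean-field games can be selected robustly without uniqueness, provided that a random seed is shared. For doubling state spaces and small $\eps$, the best modulus for the state-measure is given by the sizes of the quantized state spaces through \eqref{eq:Phi}, up to logarithmic factors. This gives convergence of the selected $\eps$-equilibria of finite models, and determines how well agents with different models can coordinate. We have not determined the exact logarithmic factors, or the optimal modulus for the joint state-action measure. For games coupled only through the cost, our lower bound needs $\eps$ to be small in terms of $\delta/\eps$, and we do not know the optimal modulus outside that range.

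\end{document}
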